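# Counting the Swaps Needed for Optimizing Causal Orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of swaps of consecutive variables needed to make a causal ordering irreducible, without ever losing a represented independency, is determined. The independency model may be any graphoid on $n$ variables, so every positive distribution is covered and no perfect map is assumed. If the model is known in advance, one pass of insertion sort always suffices, and for $n\ge3$ the worst case is exactly $\binom n2-1$ swaps. For deterministic algorithms that learn about the model only from the DAGs of the orderings they visit, the worst case is $(1+o(1))\,n2^{n-2}$ swaps. An example shows that all orderings reachable by such swaps can have quadratically many arcs, although an improvement with at most $2n-3$ arcs exists.

## 1 Introduction

Each ordering of the variables of a positive distribution fixes the structure of a Bayesian belief network, and a poor ordering gives a directed acyclic graph (DAG) with many arcs. Bouckaert [3] proposed to improve an ordering by swapping consecutive variables, allowing only *valid* swaps, which keep every represented independency. The aim is an *irreducible* ordering: no other ordering represents a strict superset of its independencies. Its DAG is nowadays called inclusion-optimal. Bouckaert's algorithm may try all $k!$ arrangements of a clique of $k$ nodes. In this paper we determine how far the number of swaps can be brought down.

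Chickering's theorems [4, 5] imply that some valid path to an irreducible ordering exists, and they underlie the later searches over orderings [8, 16]. Applied to one arc removal at a time, they give a path with $O(n^4)$ arc reversals. Peña [14], correcting [10], showed how to adapt a DAG to a prescribed ordering while swapping no pair twice. Read backwards, this suggests a direct route when the model has a perfect map. Without a perfect map there is an obstacle. A swap recomputes boundaries, so it can expose an independency that the intended destination lacks, and that independency may never be given up again.

Our first result is that the destination can always be chosen so that this does not happen. For every graphoid and every initial ordering, one pass of insertion sort consisting of valid swaps ends in an irreducible ordering. In particular, no arc is reversed twice. The resulting bound of $\binom n2-1$ swaps is attained.

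Choosing the pass requires knowledge of the model. Our second result concerns deterministic algorithms that, like Bouckaert's, find out about independencies by trying orderings. Exponential lower bounds on numbers of independence tests are known [6, 18], and we borrow their device of hiding one missing arc. It gives a lower bound of about $n2^{n-2}$ swaps. The main work is to meet this bound, constant included, with valid swaps and for all graphoids. In both results we count swaps, not computation time.

Section 2 collects definitions and known facts. Sections 3 and 4 introduce two operators and prove the first result. Section 5 introduces an operator for searching a clique, and section 6 uses it to prove the second result. Section 7 gives two examples, one of which concerns the conjecture in [3].

## 2 Preliminaries

Let $U$ be a set of $n$ variables. The statement $I(X,Z,Y)$, for disjoint sets, says that $X$ and $Y$ are independent given $Z$. We abbreviate $Z\cup\{a\}$ and $Z\setminus\{a\}$ to $Z+a$ and $Z-a$. Throughout, the independency model $M$ is a *graphoid*: it contains the trivial statements, in which $X$ or $Y$ is empty, and is closed under symmetry, decomposition, weak union, contraction and intersection. The model of a positive distribution is a graphoid [13].

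For a DAG $G$ on $W\subseteq U$, let $pa_G(u)$ be the set of parents of $u$, and let $M_G$ be the set of statements that hold by d-separation. $G$ is an *I-map* if $M_G\subseteq M$, and a *minimal* one if deleting any arc destroys this property. $M$ is *DAG-isomorph* if $M=M_G$ for some $G$, which is then a *perfect map*. Every DAG-isomorph model is the model of a positive distribution [11]. DAGs on $W$ with the same model are *equivalent* and form a *class*.

An ordering is *consistent* with $G$ if all arcs point forward. A set is *ancestral* if it contains the parents of its members. Every node counts as its own ancestor.

**Definition 2.1** *Let $\theta$ be an ordering of $W\subseteq U$ and let $U_u$ be the set of predecessors of $u$. The* boundary *$B_u$ is the smallest subset of $U_u$ with $I(u,B_u,U_u\setminus B_u)\in M$. The DAG with parent sets $B_u$ is $D_\theta$, and its model is $M_\theta$. A* swap *exchanges two consecutive nodes. A swap from $\theta$ to $\theta'$ is* valid *if $M_\theta\subseteq M_{\theta'}$. The ordering $\theta$ is* irreducible *if no ordering $\theta'$ of $W$ has $M_\theta\subsetneq M_{\theta'}$.*

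We use the following facts.

**(F1)** [13] $M_G$ is a graphoid. If $\theta$ is consistent with $G$, then a graphoid contains $M_G$ if and only if it contains $I(u,pa_G(u),U_u\setminus pa_G(u))$ for every $u$. Such a $G$ is an I-map if and only if it contains $D_\theta$. So $D_\theta$ is the only minimal I-map consistent with $\theta$.

**(F2)** [9] The *moral graph* of an ancestral set $A$ joins two nodes if both lie in $pa_G(u)+u$ for some $u\in A$. We have $I(X,Z,Y)\in M_G$ if and only if $Z$ separates $X$ from $Y$ in the moral graph of the set of ancestors of $X\cup Y\cup Z$. Separation in the moral graph of a larger ancestral set is therefore sufficient.

**(F3)** [4, 5] An arc $a\to u$ is *covered* if $pa_G(u)=pa_G(a)+a$. Reversing a covered arc gives an equivalent DAG, and two equivalent DAGs are linked by at most $\binom n2$ such reversals. If $G$ and $G'$ have the same nodes and $M_G\subseteq M_{G'}$, then $G$ can be turned into $G'$ by reversing covered arcs and deleting arcs.

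Call a pair $(u,Z)$ with $u\notin Z$ *tight* if $I(u,Z-a,a)\notin M$ for all $a\in Z$. The *pairs of* $G$ are the pairs $(u,pa_G(u))$. By (F1), contraction and decomposition, an arc $a\to u$ can be deleted from an I-map exactly when $I(u,pa_G(u)-a,a)\in M$. Hence an I-map is minimal if and only if all its pairs are tight.

A class of I-maps is *irreducible* if no I-map on the same nodes has a strictly larger model. By (F1), $\theta$ is irreducible if and only if the class of $D_\theta$ is.

**Lemma 2.1** *A class of I-maps is irreducible if and only if all its members are minimal I-maps.*

Proof: Deleting an arc strictly enlarges the model, which gives one direction. For the other, suppose an I-map $G'$ has a strictly larger model, and apply (F3). All DAGs in the sequence leading to $G'$ are I-maps. The first deletion is made from a member of the class, so that member is not minimal. □

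By (F1), swapping two nonadjacent nodes leaves $D_\theta$ unchanged. Swapping the ends of a covered arc gives a subgraph of the DAG with that arc reversed. Both kinds of swap are valid. If the subgraph is proper, we say that an arc *disappears*.

## 3 The elimination operator

The elimination operator takes a node out of a DAG by arc reversal [15]. Let $G$ be a DAG on $W$, let $v\in W$, and let $\lambda$ be an ordering consistent with $G$. List the children of $v$ as $c_1,\dots,c_r$ in the order $\lambda$, and put

$$P_0=pa_G(v),\qquad P_t=P_{t-1}\cup(pa_G(c_t)-v)\cup\{c_t\}\quad(1\le t\le r).$$

Then $c_t\notin P_{t-1}$, and all nodes of $P_t-c_t$ precede $c_t$ in $\lambda$. For $0\le t\le r$, define $G_t$ as follows:

- $v$ has parents $P_t$;
- $c_j$ has parents $P_j-c_j$ for $j\le t$;
- every other node keeps its parents from $G$.

So $G_0=G$, and $v$ has no children in $G_r$. The result $H$ of the elimination is $G_r$ with $v$ deleted. It is consistent with the restriction of $\lambda$ to $W-v$.

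**Lemma 3.1** *Each $G_t$ is a DAG, and $M_H\subseteq M_{G_r}\subseteq\dots\subseteq M_{G_0}=M_G$.*

Proof: For $t\ge1$, move $v$ in $\lambda$ to the place just before $c_t$. This ordering is consistent with $G_{t-1}$. It stays consistent when we add arcs so that $v$ has parents $P_t-c_t$ and $c_t$ has parents $P_t-c_t+v$. Now $v\to c_t$ is covered, and reversing it gives $G_t$. Hence $G_t$ is a DAG and $M_{G_t}\subseteq M_{G_{t-1}}$. The first inclusion holds because $W-v$ is ancestral in $G_r$. □

The order of the children matters. The next lemma is essentially a step in Chickering's proof [5]; see also [14]. We give a short proof of the form we need.

**Lemma 3.2** *Let $D$ be a DAG on $W-v$ with $M_D\subseteq M_G$. Then $\lambda$ can be chosen such that $M_D\subseteq M_H$.*

Proof: Let $u_1,u_2,\dots$ be an ordering consistent with $D$. Let $A_k$ be the set of ancestors of $\{u_1,\dots,u_k\}$ in $G$. These ancestral sets are nested, so we can choose $\lambda$ with every $A_k$ as an initial segment.

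Fix $k$ and let $\Gamma$ be the moral graph of $A_k$ in $G$. The statement

$$I(u_k,\ pa_D(u_k),\ \{u_1,\dots,u_{k-1}\}\setminus pa_D(u_k))\tag{1}$$

lies in $M_G$, so it is a separation in $\Gamma$.

The set $A_k-v$ is ancestral in $H$. Consider an edge $xy$ of its moral graph in $H$, with $x,y\in pa_H(u)+u$. If $u$ is not a child of $v$ in $G$, then $xy$ is an edge of $\Gamma$. If $u=c_t$, then $v,c_1,\dots,c_t\in A_k$ and $x,y\in P_t$, so $x$ and $y$ are both neighbours of $v$ in $\Gamma$.

Thus every path in this moral graph becomes a walk in $\Gamma$ after inserting $v$ where needed. Since $v\notin pa_D(u_k)$, statement (1) holds in $H$ by (F2). This is so for all $k$, and (F1) gives $M_D\subseteq M_H$. □

## 4 The insertion operator

The insertion operator shifts one node to the left by zero or more swaps. A *pass* from $\theta=(v_1,\dots,v_n)$ applies it to $v_2,v_3,\dots,v_n$ in turn. In a pass no two nodes are swapped twice.

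We want an insertion to undo an elimination by running through $G_r,\dots,G_0$. It does so only if these DAGs are minimal I-maps. Moreover, later insertions may require a particular member of a class as their starting point. We therefore need a class for which *every* member can be reached in this way.

**Lemma 4.1** *Let $v\in W\subseteq U$ and let $C$ be an irreducible class on $W-v$. There is an irreducible class $C'$ on $W$ with the following property. For every $G\in C'$ there is an $H\in C$ such that, from any ordering consistent with $H$ and followed by $v$, an insertion of $v$ by valid swaps leads to an ordering with DAG $G$.*

Proof: Let $M_C$ be the model of $C$, and let $\mathcal G$ be the set of I-maps $G$ on $W$ with $M_C\subseteq M_G$. This set is a union of classes. It is not empty, since we can add $v$ to a member of $C$ as a child of all other nodes.

For $G\in\mathcal G$, eliminate $v$ with $\lambda$ chosen by Lemma 3.2 for a member $D$ of $C$. Then $M_C\subseteq M_H\subseteq M_G\subseteq M$. As $C$ is irreducible, we get $H\in C$, so all pairs of $H$ are tight. By Lemma 3.1, all $G_t$ lie in $\mathcal G$.

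Call a node *remote* in a DAG if it is neither $v$ nor a child of $v$, and define

$$s(G)=2^{|pa_G(v)|}-\sum_{u\text{ remote in }G}2^{|pa_G(u)|}.$$

First we show that $s$ is constant on classes. Reverse a covered arc $a\to u$, where $a$ has $p$ parents. If $v\notin\{a,u\}$, then $a$ and $u$ exchange their numbers of parents, and either both are remote before and after the reversal or neither is. If $v=a$, the two nodes contribute $2^p$ before the reversal and $2^{p+1}-2^p$ after it. The case $v=u$ is the inverse of this one. By (F3), $s$ is constant on classes, and so is the number of arcs.

Let $C'$ be a class in $\mathcal G$ with the least value of $s$ and, subject to that, with the fewest arcs. Take any $G\in C'$, with $H$ and $G_0,\dots,G_r$ as above. We show that every pair of every $G_t$ is tight. There are three cases.

- *The pair of a node that is remote in $G_t$.* This is also a pair of $H$, so it is tight.

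- *A pair $(c_j,pa_G(c_j))$ with $j>t$.* If it is not tight, deleting some arc $a\to c_j$ from $G$ leaves a member of $\mathcal G$. The value of $s$ decreases if $a=v$ and is unchanged otherwise, and there is one arc less. This contradicts the choice of $C'$.

- *The pair $(v,P_t)$.* If it is not tight, deleting some arc into $v$ from $G_t$ gives a DAG $G'\in\mathcal G$ with
$$s(G')-s(G)=2^{|P_t|-1}-\sum_{j=1}^{t}2^{|P_j|-1}-2^{|P_0|}.$$
This is negative for $t=0$. It is also negative for $t\ge1$, where the term $j=t$ cancels the first term. Again we have a contradiction.

So all $G_t$ are minimal I-maps. In particular every $G\in C'$ is minimal, and $C'$ is irreducible by Lemma 2.1.

Finally, take any ordering consistent with $H$, followed by $v$. If $r=0$, its DAG is already $G$. Otherwise $P_t-c_t$ precedes $c_t$ for each $t\ge1$, so $c_1,\dots,c_r$ occur in this order. Shift $v$ to the left until it has just passed $c_1$.

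Every arc of $G_t$ that does not involve $v$ is an arc of $H$. Hence, while exactly $t$ of the nodes $c_j$ precede $v$, the ordering is consistent with $G_t$. For $t=0$ this uses $P_0\subseteq P_1-c_1$. Since $G_t$ is a minimal I-map, it is the DAG of that ordering. By Lemma 3.1 all the swaps are valid, and the last DAG is $G$. □

**Theorem 4.1** *For every graphoid $M$ and every ordering $\theta$ of $U$, some pass of valid swaps leads from $\theta$ to an irreducible ordering. For $n\ge3$, the length of a shortest valid path to an irreducible ordering is at most $\binom n2-1$. This bound is attained for a positive distribution.*

Proof: Let $\theta=(v_1,\dots,v_n)$ and $W_k=\{v_1,\dots,v_k\}$. Starting from the only class $C_1$ on $W_1$, Lemma 4.1 gives irreducible classes $C_k$ on $W_k$ for $k=2,\dots,n$. Choose any $G^{(n)}\in C_n$. Working backwards, let $G^{(k-1)}\in C_{k-1}$ be the DAG that the lemma provides for $G^{(k)}$.

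Now work forwards. If the first $k-1$ nodes are ordered with DAG $G^{(k-1)}$, the lemma gives an insertion of $v_k$ after which the first $k$ nodes are ordered with DAG $G^{(k)}$. Its swaps are valid on $W_k$. They are valid on $U$ by (F1), since $W_k$ stays ancestral and the later nodes keep their predecessors and boundaries. The pass ends with the DAG $G^{(n)}$.

If the pass has $\binom n2$ swaps, its last swap exchanges the first two nodes. These are either nonadjacent or joined by a covered arc, both before and after the swap. So the swap is valid in both directions, does not change the model, and can be omitted.

For the lower bound, let $M=M_G$, where $G$ has the arcs $u_1\to u_3\leftarrow u_2$ and $u_3\to u_4\to\dots\to u_n$. No arc of $G$ is covered, so $G$ is alone in its class. The irreducible orderings are therefore the two orderings consistent with $G$. Starting from $(u_n,\dots,u_1)$, every pair of nodes except $\{u_1,u_2\}$ has to be swapped. □

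A valid swap never creates an adjacency. So the pass makes at most as many arc reversals as $D_\theta$ has arcs.

## 5 The sweep operator

When the model is not known, a clique has to be searched. The boundary of a node depends only on its set of predecessors, so it is not necessary to try all arrangements.

The *cube* on a set $V$ of $k$ nodes has the subsets of $V$ as its vertices. We identify a pair $(u,Z)$, where $u\notin Z$, with the edge between $Z$ and $Z+u$. An ordering *shows* $(u,Z)$ if $Z$ is the set of predecessors of $u$. A *tour* is a sequence of swaps during which all $k2^{k-1}$ edges are shown. Let $\tau(k)$ be the least number of swaps in a tour. By renaming nodes, a tour can be started from any ordering.

A swap shows at most two new edges. The sweep operator achieves two on almost every swap. It carries a node across a run of other nodes, as the Johnson–Trotter listing of permutations does [12]. The runs come from edge-disjoint partitions of a cube into chains, a relaxed form of those studied in [7].

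**Lemma 5.1** $\tau(k)\le k2^{k-2}+O(2^k k^{2/3}\log k)$.

Proof: Let $k$ be large, and let $m$ be the power of two with $2\log_2k\le m<4\log_2k$. Let $\rho$ be the least multiple of $m$ with $\rho\ge k/2+k^{2/3}$, and let $\alpha=k-\rho$. Split $V$ into sets $A$ and $R$ of sizes $\alpha$ and $\rho$, and split $R$ into blocks of size $m$.

The edges of a cube of even dimension $m$ can be partitioned into $m/2$ Hamilton cycles [1]. Do this for every block. A *colour* is a block together with one of its cycles, so there are $\rho/2$ colours.

In the cube on $A$, the edges between sets of sizes $j$ and $j+1$ form a bipartite graph with degrees $\alpha-j$ and $j+1$. Call these edges *central* if both degrees are at most $\rho/2$. By Kőnig's edge colouring theorem, each such central bipartite graph can be coloured with our colours so that edges sharing a vertex get different colours.

An edge $(u,S)$ that is not central has $\big||S|-\alpha/2\big|>k^{2/3}-1$. By Hoeffding's inequality there are at most $2^\alpha/k^2$ such edges. Let $E\le\alpha2^{\alpha-1}$ be the number of central edges.

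A subset of $A$ has at most one upward and one downward edge of each colour. So each colour partitions the subsets of $A$ into chains $S_0\subset\dots\subset S_\ell$, where $\ell\ge0$ and $S_j=S_{j-1}+a_j$. Over all colours, the lengths $\ell$ sum to $E$, and the number of chains is

$$N=\tfrac\rho2\,2^\alpha-E=O(2^\alpha k^{2/3}).$$

Now take a colour with block $X$, a chain of that colour, and a set $T\subseteq R\setminus X$. With at most $k^2$ swaps, go to an ordering of the form

$$S_0\cup T,\quad Y,\quad a_1,\dots,a_\ell,\quad X\setminus Y,\quad\text{the remaining nodes},\tag{2}$$

where $Y\subseteq X$. Let $Y$ go once around the Hamilton cycle of the colour. Each step adds a node $z$ to $Y$ or removes one. It is carried out by a *sweep*, which shifts $z$ to the other side of $a_1,\dots,a_\ell$ with at most $\ell+m$ swaps. The sweep shows

$$(z,\ S_j\cup T\cup(Y-z))\qquad\text{for }j=0,\dots,\ell.$$

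Between sweeps, the ordering (2) shows $(a_j,\ S_{j-1}\cup T\cup Y)$ for $j=1,\dots,\ell$.

Do this for all choices of colour, chain and $T$. Consider an edge $(u,Z)$ of the cube on $V$.

- If $u$ lies in a block $X$, then $(u,Z\cap X)$ lies on the cycle of some colour, and $Z\cap A$ lies on a chain of that colour. So a sweep shows the edge.
- If $u\in A$ and $(u,Z\cap A)$ is central, then the latter edge lies on a chain of some colour, say with block $X$. The cycle of that colour passes through $Z\cap X$, so an ordering (2) shows the edge.

At most $2^k/k^2$ edges remain, and we show each with at most $k^2$ swaps. Since $k^2\le2^m$, the total number of swaps is at most

$$\sum_{\text{chains}}2^{\rho-m}\big(k^2+2^m(\ell+m)\big)+2^k\ \le\ 2^\rho\big(E+(m+1)N\big)+2^k.$$

Here $2^\rho E\le\alpha2^{k-1}\le k2^{k-2}$, and the rest is $O(2^kk^{2/3}\log k)$. □

## 6 The algorithm

A *swapping algorithm* is a deterministic algorithm that starts from a given ordering and changes it by swaps. It sees the DAG of every ordering it visits, and has no other access to $M$. It is *correct* on $M$ if it stops at an irreducible ordering.

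**Lemma 6.1** *A swapping algorithm that is correct on all DAG-isomorph models makes at least $(n-2)2^{n-2}-(n-1)/2$ swaps on one of them, even if it may use invalid swaps.*

Proof: Run the algorithm on the model of a complete DAG. Then every DAG it sees is complete. Suppose a set $W$ contains distinct nodes $i,j$ such that neither $(i,W-i)$ nor $(j,W-j)$ is ever shown.

Take a complete DAG whose ordering begins with $W\setminus\{i,j\}$, then $i$, then $j$, and delete $i\to j$. Up to symmetry, the only nontrivial statement in its model is $I(i,W\setminus\{i,j\},j)$. For this model, an ordering has a complete DAG unless it shows one of the two edges. So the algorithm behaves as before and stops at a reducible ordering, a contradiction.

Hence at least $\sum_{W\ne\emptyset}(|W|-1)=(n-2)2^{n-1}+1$ edges are shown. The first ordering shows $n$ edges, and each swap shows at most two more. □

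A tour of $U$ does not yet meet this bound. Once an arc disappears, the rest of the tour may be invalid, and we cannot afford to start afresh each time. We need to know which edges matter for a class. For this we use one more fact.

**(F4)** [2, 17] The adjacencies whose direction varies within a class form a chordal graph on $U$. Its connected components can be ordered so that all other arcs run from earlier to later components. All nodes of a component have the same parents outside it. The members of the class are exactly the DAGs obtained by orienting each component acyclically, in such a way that the parents of each node within the component are pairwise adjacent. Any ordering of a clique of a component can be extended to an ordering of that component which induces such an orientation.

Let $K$ be a maximal clique of this chordal graph, possibly of size one or two. Let $Q$ be the set of outside parents of its component. The *cell* $(K,Q)$ is the subcube with the vertices $Z$ such that $Q\subseteq Z\subseteq Q\cup K$. A chordal graph on $n$ nodes has at most $n$ maximal cliques, so a class has at most $n$ cells. By (F4), every pair of every member of the class is an edge of a cell.

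**Lemma 6.2** *Let $(K,Q)$ be a cell of the class of $D_\theta$, and prescribe an ordering of $K$. From $D_\theta$ one can compute at most $n^4$ swaps, valid until an arc disappears, with the following effect if none disappears. The nodes of $K$ become consecutive in the prescribed order, and the boundary of each consists of $Q$ and its predecessors in $K$. Any further swap inside $K$ is then valid, and keeps the boundaries in this form unless an arc disappears.*

Proof: By (F4), some member of the class has a consistent ordering of the required form. By (F3), that member is reached by at most $\binom n2$ reversals of covered arcs. The ends of a covered arc are consecutive in some consistent ordering, as the head can be moved to just behind the tail. Two orderings consistent with the same DAG are linked by at most $\binom n2$ swaps of nonadjacent nodes.

This gives a plan of at most $n^4$ swaps. Until an arc disappears, the DAGs met are the planned ones, so the swaps are valid. At the end, consecutive nodes of $K$ are joined by covered arcs, which proves the last claim. □

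Let $d=\lceil n^{1/5}\rceil$, and partition $U$ once and for all into *groups* with between $d$ and $2d$ nodes. For a group $X$ and a set $T\subseteq U\setminus X$, the *tile* $(X,T)$ is the subcube with the vertices $Z$ such that $Z\setminus X=T$. Every edge of the cube on $U$ lies in exactly one tile. There are at most $n2^{n-d}$ tiles.

An edge is *certified* once it has been a pair of the current DAG. Certified edges are tight. Tightness depends only on $M$, so a certificate remains good when the class changes.

Suppose a tile $(X,T)$ shares an edge with a cell $(K,Q)$. To *enter* the tile, apply Lemma 6.2 with $T\cap K$ first, then $X\cap K$, then the rest of $K$. The shared edges have the form

$$(u,\ Q\cup(T\cap K)\cup S),\qquad u\in X\cap K,\quad S\subseteq(X\cap K)-u.$$

To *visit* such an edge, rearrange $X\cap K$ so that it begins with $S$ followed by $u$. This takes at most $2d^2$ swaps. If the tile lies inside the cell, then $X\subseteq K$, and a tour of $X$ certifies the whole tile unless an arc disappears.

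### Algorithm 1

**input:** Initial ordering $\theta$.
**output:** Irreducible ordering.

```
{When an arc disappears, return at once to the test of the while loop.}
while a cell of the current class has an uncertified edge do
    choose such a cell
    {step 1}
    for each tile inside the cell with an uncertified edge do
        enter the tile and make a shortest tour of its group
    od
    {step 2}
    for each tile sharing an uncertified edge with the cell do
        enter the tile and visit the shared uncertified edges one by one
    od
od
```

**Theorem 6.1** *Algorithm 1 is correct on every graphoid, uses only valid swaps, and makes at most $(1+o(1))\,n2^{n-2}$ of them. Every swapping algorithm that is correct on the models of positive distributions makes at least $(1-o(1))\,n2^{n-2}$ swaps in the worst case.*

Proof: The lower bound is Lemma 6.1, and the swaps are valid by Lemma 6.2.

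Arcs disappear at most $\binom n2$ times, so at most $n^2$ classes occur. An iteration either completes a cell or ends the current class, so there are at most $n^3$ iterations. On termination, all pairs of all members of the current class are certified. The ordering is then irreducible by Lemma 2.1. It remains to count the swaps.

*Entering tiles.* This takes at most $n^3\cdot n2^{n-d}\cdot n^4=o(2^n)$ swaps.

*Tours.* At most $n^2$ tours are interrupted, at a total cost of $n^22^{O(d)}=o(2^n)$. A completed tour certifies its tile, so each tile has at most one completed tour in the entire run. By Lemma 5.1 these cost at most

$$\sum_{\text{groups }X}2^{n-|X|}\,\tau(|X|)\le(1+o(1))\sum_{\text{groups }X}|X|\,2^{n-2}=(1+o(1))\,n2^{n-2}.$$

*Visits.* Fix a set $Z$ for which some edge $(u,Z)$ is visited. Consider the first iteration that reaches step 2 with a cell containing the vertex $Z$, and let $(K,Q)$ be that cell. No edge $(u,Z)$ has been visited before this moment. If the group of $u$ is contained in $K$, then the tile of $(u,Z)$ lies inside the cell, and the edge is already certified. So $(u,Z)$ can be visited, now or later, only if the group of $u$ meets $U\setminus K$.

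If $|U\setminus K|\le d$, this leaves at most $2d^2$ nodes $u$. The cells with $|U\setminus K|>d$ that are chosen during the run contain at most $n^32^{n-d}$ vertices in total. Every visit certifies its edge or makes an arc disappear. Hence there are at most

$$2d^2\,2^n+n^42^{n-d}+n^2$$

visits. At $2d^2$ swaps each, they cost $O(n^{4/5}2^n)$.

Adding the three contributions proves the theorem. □

If $D_\theta$ has no clique with more than $\omega$ nodes, one can simply tour the clique $K$ of each chosen cell. Valid swaps create no adjacencies, so this variant stops after $n^3(n^4+O(\omega2^\omega))$ swaps.

## 7 Two examples

**Example 1:** Bouckaert conjectured that for the output $\theta$ of his algorithm there is no I-map $G$ with $M_\theta\subseteq M_G$ and fewer arcs than $D_\theta$. His description leaves some choices open. We take his cliques to be the maximal ones, and his free sets to be maximal runs in the ordering of a clique. We also assume that an unclique operation which removes no arc leaves the ordering as it was. With this reading the conjecture fails, even for a DAG-isomorph model.

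Let $n\ge6$ and $m=n-4$. Let $G$ have the nodes $p,e_1,e_2,c,b_1,\dots,b_m$. It has arcs from $p$ to all other nodes and from each $b_i$ to $c$, and the arcs $c\to e_1$, $c\to e_2$ and $e_1\to e_2$. Take $M=M_G$ and $\theta=(p,e_1,e_2,c,b_1,\dots,b_m)$. In $D_\theta$ the first four nodes are pairwise adjacent, and $B_{b_i}=\{p,c,b_1,\dots,b_{i-1}\}$. So the maximal cliques are $\{p,e_1,e_2,c\}$ and $\{p,c,b_1,\dots,b_m\}$.

By Definition 5.1 of [3], successive nodes $a,b$ of a clique lie in one free set when $B_a\subset B_b$ and $B_x=B_b-x$ for every $x\in B_b\setminus(B_a+a)$. The first clique is a single free set. In the second, the condition fails for $p,c$, with $x=e_1$, and it fails for $c,b_1$. Its free sets are $\{p\}$, $\{c\}$ and $\{b_1,\dots,b_m\}$.

None of the three operators of [3] makes progress.

- Reversal acts on the ancestors of the first node of a clique. That node is $p$, so nothing changes.
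- Cliquereunion makes free sets consecutive, which they already are.
- Unclique permutes free sets. The first four nodes are pairwise adjacent in $G$, and any two nodes $b_i$ are dependent given any set containing $c$. So no arc is removed.

The output is $\theta$, with $\binom{n-2}2+5$ arcs. The perfect map $G$ has only $2n-2$ arcs, and $M_\theta\subseteq M_G$.

**Example 2:** The destination in Theorem 4.1 cannot be prescribed, not even approximately. For $n\ge4$ we construct a positive distribution and an ordering $\theta$ with two properties. Some ordering $\theta'$ with $M_\theta\subseteq M_{\theta'}$ has at most $2n-3$ arcs. Every ordering reachable from $\theta$ by valid swaps has at least $\binom{n-3}2$ arcs.

Let $m=n-2$. A *noisy copy* of a sign is obtained by flipping it, independently of everything else, with probability $1/4$. Let $q$ be the distribution of $m$ noisy copies of one fair sign. Draw $y\in\{\pm1\}^m$ and signs $h_1,h_2$ with probability

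$$\tfrac14q(y)+\varepsilon(h_1+h_2)\,y_1\cdots y_m,\qquad\text{where }0<\varepsilon<\tfrac18\min q.$$

Let $r\in\{\pm1\}^m$ be uniform and independent of these, and put $r'_i=r_iy_i$. The variables are $z_1=(r,h_1)$, $z_2=(r',h_2)$, and a noisy copy $x_i$ of each $y_i$. Their joint distribution is positive. With $X=\{x_1,\dots,x_m\}$, it has the following properties.

(a) The pair $z_1,z_2$ determines $y$, so the $x_i$ are independent given $z_1,z_2$. An ordering $\theta'$ that begins with $z_1,z_2$ thus has at most $2n-3$ arcs.

(b) No two members of $X$ are independent given any set of other members. Indeed, $X$ is distributed as a family of independently corrupted copies of one fair sign, and the conditional covariances are positive multiples of the conditional variance of that sign.

(c) Each $z_k$ is independent of every proper subset of $X$. Summing over one $y_i$ cancels the term with $\varepsilon$, and each of $r$ and $r'$ is by itself independent of $(X,h_1,h_2)$. But $z_k$ is not independent of $X$, because $\mathbb E[h_k]=0$ and $\mathbb E[h_kx_1\cdots x_m]=4\varepsilon$.

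(d) We have $\mathbb E[r_ir'_ix_i]=1/2$, while each of $r_i$ and $r'_i$ is a fair sign independent of $X$. So $z_k$ is not independent of $\{z_{3-k},x_i\}$, and $z_1,z_2$ are dependent given $X$.

Take $\theta=(x_1,\dots,x_m,z_1,z_2)$. Then $D_\theta$ is complete. The arcs within $X$ are present by (b), the arcs $x_i\to z_1$ by (c) and contraction, and $z_1\to z_2$ by (d). The arc $x_i\to z_2$ is present because changing $r'_i$ changes the distribution of $x_i$ given all other variables. Hence $M_\theta\subseteq M_{\theta'}$.

Now follow any valid path from $\theta$. As long as $z_1,z_2$ occupy the last two places, $X$ is a clique by (b). When some $z_k$ first reaches place $m$, its predecessors form a set $X'=X-x_j$, and its boundary is empty by (c). From then on every DAG represents $I(z_k,\emptyset,X')$.

In such a DAG, $z_k$ and $X'$ have no common ancestor. So $z_k$ is independent of the whole set of ancestors of $X'$. By (c) this set does not contain $x_j$, and by (d) it does not contain $z_{3-k}$. Hence $X'$ is ancestral, and by (b) it is a clique. It has $n-3$ nodes.

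## 8 Conclusion

We have determined the worst-case number of swaps for optimizing a causal ordering, assuming only the five graphoid rules. With the model known, valid swaps need never exchange a pair twice, and the answer is $\binom n2-1$ for $n\ge3$. For deterministic algorithms that discover the model by swapping, it is $(1+o(1))\,n2^{n-2}$. Both lower bounds already hold for models with a perfect map.

Irreducibility does not guarantee a small number of arcs. By Example 2, valid swaps may be unable to come near a sparse DAG, even one that represents everything the initial DAG does.

It remains open what the sharp number of swaps is as a function of both $n$ and the size of the largest clique, and how much randomization can save when a small probability of error is allowed.
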